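# Memory without Modules: Synaptic Disorder Pins Coarse-Grained Patterns on a Poisson–Delaunay Network at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Excitatory neurons wired into modules can hold a novel pattern without synaptic learning. It has been suggested that local connectivity alone will do, with bits assigned to boxes unrelated to the wiring. But such a box is a droplet, and on a regular lattice droplets shrink. We prove that quenched disorder holds them in place. The network is the Delaunay graph of a planar Poisson process, with binary neurons updated one at a time. Synapses are symmetric, with independent, smoothly distributed weights above some $\omega>0$, whose spread may be arbitrarily small. At any fixed temperature $0<T\le\omega$, a box of side $l$, placed independently of the network, keeps its bit for a time $\exp(l^{1/100})$ with probability tending to one, whatever the surrounding neurons do. Every pattern made of such boxes is therefore retained for that long. For this isotropic random-bond Ising ferromagnet, the result proves a stretched-exponential lower bound on domain lifetimes of the kind predicted by Huse and Henley, although not with their exponent.

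## Author summary

A sheet of neurons that excite their neighbours can take an imprint of an image at once: some patches fire and the others stay silent. The difficulty lies in keeping it. The border of a patch behaves like an elastic band, and noise lets it contract. One remedy is to divide the sheet beforehand into nearly independent compartments. We show, in a simple model with random positions, random synaptic strengths and little noise, that no compartments are needed. The irregularities of the wiring contain many places that a border is very reluctant to cross. Wherever a large patch is drawn, its border is caught by them before it has moved far. The proof also bears on a forty-year-old question about domains in impure magnets.

## Introduction

### Held in place, or melting slowly?

Associative memory stores patterns in synaptic weights [1], which is too slow to explain the recall of a briefly flashed image [2]. Johnson, Marro and Torres [3] proposed an alternative, Cluster Reverberation, in which each module of an excitatory network sustains whichever state it is put in. Modules of logarithmic size correct errors reliably [4], and specially designed networks store more, provided that the patterns are codewords [5].

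Ref. [3] makes a further claim: that modules are dispensable. In a spatially embedded network one could draw boxes with no regard to the topology and give each box a bit, because only a small fraction $\lambda$ of synapses would leave a box. The evidence was an estimate of $\lambda$, together with simulations.

A small $\lambda$ cannot be the whole explanation. On the square lattice with equal weights, a box of side $l$ has $\lambda$ of order $1/l$. Yet when surrounded by the opposite state it disappears in a time of order $l^2$ at zero temperature [6], and within $l^{O(\ln l)}$ at every subcritical temperature [7]. A module, in contrast, lives for a time exponential in its size. Bounds on information storage in the planar Ising model have mostly been obtained at zero temperature, or with time scaled by the inverse temperature [8]. Can a random local network make an arbitrary box metastable at a fixed level of noise?

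### Harnessing disorder

The same question arises for magnets. Huse and Henley [9] argued that random couplings pin domain walls, so that a planar domain of size $l$ lives for a time $\exp(l^\psi)$, with $\psi=1/4$. Simulations were later interpreted in terms of barriers of order $\ln l$, which would give polynomial lifetimes [10]. Both the growth law and the exponent have remained under discussion [11, 12].

Rigorous work has addressed other situations. Wouts [13] proved slow decay of the averaged autocorrelation in dilute ferromagnets, using rare regions where the surface tension is reduced along the boundary of a droplet. Pinning by explicit obstacles is known for noiseless interface equations [14]. In neural fields, imposed heterogeneity slows the drift of an activity bump [15]. We know of no earlier proof that a typical droplet outlives every power of its size in a ferromagnet with weak bond disorder, at a fixed positive temperature. We give one here for an isotropic planar network at low temperature.

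Several of the tools are borrowed. Our inequalities for walls are versions of those for the random-line representation [16], and the exclusion of multiple walls follows an idea used in [17]. From first-passage percolation we adapt concentration and convergence rates [18, 19], straightness [20], the use of isotropy [21, 22], fluctuations generated in a thin tube [23, 24], and path crossing [25]. Our "pins" are quantitative, positive-temperature relatives of results on geodesics in a fixed direction [26, 27]. The new steps are to obtain a polynomial free-energy margin at a pin, to assemble pins into obstacles that work in every direction, and to turn these obstacles into a trap for the dynamics.

## Results

### Binary neurons on a random planar network

Place neurons at the points of a Poisson process of unit intensity in the plane, and connect two of them when their Voronoi cells share a side. This Delaunay network is made of triangles, so it is highly clustered. It has no built-in modules or preferred directions.

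The weights are $\omega_{ij}=\omega_{ji}=F(g_{ij})$, where the $g_{ij}$ are independent standard Gaussians. We assume that $F$ is continuously differentiable and that, for some $\omega,K>0$,

$$F(g)\ge\omega,\qquad e^{-K(1+|g|)}\le F'(g)\le e^{K(1+|g|)}. \tag{1}$$

For example, $F(g)=\omega+\kappa/(1+e^{-g})$ confines the weights to an interval of arbitrarily small length $\kappa>0$. The choice $F(g)=\omega+\kappa e^g$ gives shifted log-normal weights.

We keep the neurons in a bounded region. Each has a state $s_i=\pm1$, updated at the times of its own rate-one Poisson clock according to

$$P(s_i\to\pm1)=\tfrac12\left[1\pm\tanh(h_i/T)\right],\qquad h_i=\sum_j\omega_{ij}s_j+u_i(t), \tag{2}$$

where $u_i(t)$ is a prescribed input. This is the rule of Ref. [3] applied sequentially, that is, Glauber dynamics.

We write $\mathbb E$ for averages over networks and $\langle\cdot\rangle$ for averages over the dynamics. An event has *overwhelming probability* if it fails with probability $O(l^{-k})$ for every $k$. Constants may depend on $F$ and $T$.

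Let $m_i$ be the mean of $s_i$ in the plus equilibrium state of the infinite network without input, and let

$$m_*=\mathbb E\sum_{i\in[0,1]^2}m_i .$$

This is the mean activity of a sheet that is entirely in the active phase. We check below that $m_*>0$ for $T\le\omega$, and that $m_*\to1$ as $T\to0$.

### Reverberation in an arbitrary box

**Theorem.** *Assume (1) and fix $0<T\le\omega$. Let $Q$ be a square of side $l$, chosen independently of the network, and put*

$$\tau=\exp(l^{1/100}).$$

*With overwhelming probability, the network has the following property. Suppose that all neurons in $Q$ start in the same state $\xi$ and receive inputs $|u_i(t)|\le\omega/l$. Those outside $Q$ may start in any states, and may also be clamped or absent. Then:*

*(a) With probability at least $1-1/\tau$, at all times $t\le\tau$, at most $l^{1.99}$ neurons of $Q$ belong to connected groups in state $-\xi$ of diameter greater than $l^{0.011}$.*

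*(b) For every $t\le\tau$,*

$$\sum_{i\in Q}\xi\langle s_i(t)\rangle\ \ge\ \sum_{i\in Q}m_i-l^{1.99}.$$

Since $Q$ contains about $l^2$ neurons, it loses only a vanishing fraction of its territory. It resists even a persistent opposing input of strength $\omega/l$, as the theory of creep would lead one to expect [28].

### Slow forgetting

Let the network occupy $M$ disjoint boxes of side $l$. Start it in a pattern $s_i(0)=\xi_{\mu(i)}$, where $\mu(i)$ is the box containing $i$, and let it evolve without input. The overlap with the pattern is

$$m_{stim}(t)=\frac1{Ml^2}\sum_i\xi_{\mu(i)}s_i(t).$$

**Corollary 1.** *Under the assumptions of the theorem, for all large $l$ and every $M$,*

$$\mathbb E\Big[\min_{\xi\in\{\pm1\}^M}\ \inf_{t\le\tau}\ \langle m_{stim}(t)\rangle\Big]\ \ge\ m_*-2l^{-1/100}.$$

Thus boxes of side $(\ln t)^{100}$ suffice to hold any pattern for a long time $t$. The same network serves at every large scale, since $l$ plays no part in its construction.

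**Corollary 2.** *Under the same assumptions, clamp the neurons outside $Q$ at $-1$ and set the inputs to zero. There is a $c>0$ such that, with probability tending to one, the mixing time in $Q$ is at least $c\exp(l^{1/100})$.*

This should be compared with the upper bound $l^{O(\ln l)}$ for the uniform lattice [7].

### Pins and rings

The proof, given in Analysis, has three stages.

First, take two points side by side and consider long walls running perpendicular to the segment between them. Disorder makes it much more costly to pass through one point than through the other. Planarity makes this difference almost independent of where the wall comes from, within a narrow range of directions. The costlier point is a *pin* for those directions.

Next, arrange pins around a circle, each chosen for the local tangent direction. A wall arriving from any side must cross a first pin while the others are still on one side of it. It is then nearly tangent to the circle, which is the direction that this pin obstructs.

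Finally, cover $Q$ with such *rings*, many more than $l$ of them. Modify the equilibrium distribution by a penalty for each ring that is not in the active phase. The penalties outweigh the surface tension, so the modified distribution keeps almost all of $Q$ active. But they change only when a wall crosses a first pin, which hardly ever happens. The modified distribution is therefore nearly stationary for the original dynamics.

## Discussion

In this model, the suggestion of Ref. [3] is correct: boxes drawn with no knowledge of the wiring hold their bits for stretched-exponential times. The comparison with the uniform lattice shows that a low value of $\lambda$ does not account for this. The mechanism is pinning by the ordinary fluctuations of the network. In particular, logarithmic barriers cannot describe the lifetimes of large domains here.

The result is asymptotic, and gives no useful estimate at biological sizes. The exponent $1/100$ is far below the predicted $1/4$. We also treat imposed patterns, and do not prove a coarsening law for independent random initial states.

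Our model differs from those simulated in Ref. [3]. We use symmetric synapses and sequential updates to obtain the Ising equilibrium, planarity to make walls cross, and isotropy to make them straight. On a lattice, the last step would call for curvature estimates on the disordered surface tension. The spread of the weights is used only in Step 3 of Lemma 6. It would be interesting to know whether random positions alone suffice, and whether pinning survives asymmetric synapses.

## Analysis

We write $B(z,r)$ for a disc, $B(r)=B(0,r)$, and $C$ for constants that may change from line to line. We fix $\varepsilon=10^{-5}$. Standard facts about ferromagnets, such as monotonicity in the boundary condition, can be found in [29].

### Walls and their free energy

Almost surely, three sides meet at each Voronoi vertex. Put a *site* at the midpoint of each side and call the two halves *bonds*. Both halves of the side between $i$ and $j$ are given the fugacity $q_e=\exp(-\omega_{ij}/T)\le\exp(-1)$.

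For a set $W$ of bonds, let $q(W)=\prod_{e\in W}q_e$, and let $\partial W$ be the set of points where an odd number of its bonds end. The Ising weight of a configuration is proportional to $q(W)$, where $W$ consists of the bonds separating opposite states.

Paths are self-avoiding and end at sites. They branch in two only once every two bonds, and $\sqrt2\exp(-1/2)<1$. Hence

$$\sum_\gamma q(\gamma)\,e^{|\gamma|/2}\le C, \tag{3}$$

where the sum is over paths from, and loops through, any given site.

For a finite set $G$ of bonds, define

$$Z_G(A)=\sum_{W\subset G,\ \partial W=A}q(W),\qquad \Gamma_G(A)=Z_G(A)/Z_G(\emptyset).$$

When $Z_G(A)>0$, let $P_{G,A}$ be the corresponding law of $W$. If $A$ consists of sites, then $W$ is a disjoint union of paths and loops. Erasing a loop $L$ shows that $P_{G,A}(L\subset W)\le q(L)$.

The ratio $\Gamma_G(A)$ is the correlation of the spins in $A$ for an auxiliary ferromagnet on $G$ with couplings $\operatorname{artanh}q_e$. The Griffiths inequalities [29] state that it increases with $G$ and with each $q_e$, and that $\Gamma_G(A\triangle A')\ge\Gamma_G(A)\Gamma_G(A')$. Consequently

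$$d_G(u,v)=-\ln\Gamma_G(\{u\}\triangle\{v\}),\qquad d(u,v)=\inf_G d_G(u,v)$$

are nonnegative and satisfy the triangle inequality. We abbreviate the correlation to $\Gamma_G(u,v)$. An arbitrary point of the plane, used as an endpoint, stands for its nearest site.

Under $P_{G,\{u,v\}}$, the set $W$ contains a unique path $\gamma$ from $u$ to $v$, which we call *the wall*. Decomposing according to it gives

$$Z_G(\{u,v\})=\sum_\gamma q(\gamma)Z_{G\setminus\gamma}(\emptyset). \tag{4}$$

Together with (3), this yields

$$P(|\gamma|\ge k)\le C\exp[d_G(u,v)-k/2]. \tag{5}$$

**Lemma 1.** *Let $u,x,y,v$ be sites in one component of $G$. For any $A$, the $P_{G,A}$-probability that $W$ contains bond-disjoint paths from $u$ to $x$ and from $y$ to $v$ is at most*

$$\exp[-d_G(u,x)-d_G(y,v)+d_G(u,v)+d_G(x,y)].$$

*The case $x=y$ is allowed.*

*Proof.* Put $A'=A\triangle\{u\}\triangle\{x\}\triangle\{y\}\triangle\{v\}$. The sets containing two given paths $\gamma_1,\gamma_2$ have total weight

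$$q(\gamma_1)q(\gamma_2)Z_{G\setminus(\gamma_1\cup\gamma_2)}(A')\le q(\gamma_1)q(\gamma_2)Z_{G\setminus(\gamma_1\cup\gamma_2)}(\emptyset)\,\Gamma_G(A').$$

Sum over $\gamma_2$ and then over $\gamma_1$, using (4) and $\Gamma_{G\setminus\gamma_1}\le\Gamma_G$. The result is at most $Z_G(\emptyset)\Gamma_G(u,x)\Gamma_G(y,v)\Gamma_G(A')$. Now divide by $Z_G(A)\ge Z_G(\emptyset)\Gamma_G(A')\Gamma_G(u,v)\Gamma_G(x,y)$. ∎

**Lemma 2.** *Lowering the fugacities in a set $S$, possibly to zero, raises $d_G(u,v)$ by at most $-\ln P(\gamma\cap S=\emptyset)$, where $\gamma$ is the wall before the change.*

*Proof.* For $e\in G$ we have

$$q_e\frac{\partial\ln Z_G(\emptyset)}{\partial q_e}=P_{G,\emptyset}(e\in W)=\frac{q_e\Gamma_{G\setminus e}(\partial e)}{1+q_e\Gamma_{G\setminus e}(\partial e)}, \tag{6}$$

which increases with $G$. So lowering fugacities off $\gamma$ can only increase $Z_{G\setminus\gamma}(\emptyset)/Z_G(\emptyset)$. Keep only the terms of (4) that avoid $S$. ∎

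**Lemma 3.** *Let $I_e=-q_e\,\partial d_G(u,v)/\partial q_e$. Then $0\le I_e\le1$. If $\psi_e>0$ changes by a factor of at most $\sqrt2$ between adjacent bonds, then*

$$\sum_e\psi_eI_e\ \ge\ \frac13\sum_e\psi_eP(e\in\gamma).$$

*Proof.* We have $I_e=P_{G,\{u,v\}}(e\in W)-P_{G,\emptyset}(e\in W)$, which is nonnegative by the Griffiths inequalities. Given the wall $\gamma$, the rest of $W$ has law $P_{G\setminus\gamma,\emptyset}$.

Now fix $\gamma$, sample from $P_{G,\emptyset}$, and condition on the loops that share a bond with $\gamma$. The remaining loops follow the law $P_{G',\emptyset}$ for some $G'\subset G\setminus\gamma$. By the monotonicity in (6),

$$P_{G,\emptyset}(e\in W)\le P_{G\setminus\gamma,\emptyset}(e\in W)+\sum_{f\in\gamma}\ \sum_{L\ni e,f}q(L).$$

Averaging over $\gamma$ gives

$$\sum_e\psi_eI_e\ge\sum_fP(f\in\gamma)\Big[\psi_f-\sum_{L\ni f}q(L)\sum_{e\in L}\psi_e\Big].$$

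At most $2^k$ loops through $f$ have $2k$ bonds, and $k\ge3$. On such a loop, $\psi_e\le2^{k/2}\psi_f$. The subtracted term is therefore at most

$$\psi_f\sum_{k\ge3}2k\,\big(2\sqrt2\exp(-2)\big)^k<0.66\,\psi_f .\qquad∎$$

### The free energy is nearly Euclidean

Call the network *$n$-regular* if both of the following hold:

- Every disc of radius $\ln n$ centred in $B(n^3)$ contains between $1$ and $(\ln n)^3$ neurons.
- Every synapse of a neuron in $B(n^3/2)$ has $|g_{ij}|\le(\ln n)^{2/3}$.

By Poisson and Gaussian tail bounds, this has overwhelming probability in $n$. Cells meeting $B(n^3/4)$ then have diameter at most $2\ln n$ and $n^{o(1)}$ sides. Their synapses satisfy $\omega_{ij}\le n^{o(1)}$ and $F'(g_{ij})\ge n^{-o(1)}$.

For $u,v\in B(2n)$, call $G$ *ample* if it contains all bonds within distance $n^\varepsilon(1+|u-v|)$ of $u$. For a regular network, ample $G$ and large $n$,

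$$d_G(u,v)\le n^{o(1)}(1+|u-v|),\qquad d(u,v)\le d_G(u,v)\le d(u,v)+1. \tag{7}$$

For the first bound, restrict $G$ to a single path along the cells that meet the segment $[u,v]$. By (5), the wall in any larger graph then stays within the stated distance of $u$ with probability $1-o(1)$. Lemma 2 gives the second bound.

Applying (7) at the first regular scale above $n$ shows that every moment of $d(u,v)$ is bounded by a power of $n$. Events of overwhelmingly small probability can therefore be neglected in its averages.

**Lemma 4.** *There is a $\sigma>0$ such that the following event $\mathcal E$ has overwhelming probability: the network is $l$-regular, and*

$$\big|d(u,v)-\sigma|u-v|\big|\le l^\varepsilon(1+|u-v|)^{1/2}\quad\text{for all }u,v\in B(2l). \tag{8}$$

*Proof. Fluctuations.* Give each neuron its own sequence of Gaussians. If $i$ lies to the left of $j$, and $j$ is the $k$th nearest neuron to $i$, take $g_{ij}$ to be the $k$th entry for $i$. This produces the required law from independent data in disjoint unit squares.

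Fix $u,v\in B(n)$, and let $G$ consist of the sides of the cells meeting $B(n^2)$. Put $X=d_G(u,v)$ if the network is $n$-regular, and $X=0$ otherwise. Then $X$ depends on $O(n^6)$ unit squares. Let $X^U$ be its value after the square $U$ is resampled.

Suppose both networks are regular. They agree on all cells farther than $10\ln n$ from $U$. Let $D_U$ be the disc of radius $20\ln n$ about $U$, and let $p_U$ be the probability that the original wall meets it. If the site nearest to $u$ or $v$ changes, then $p_U=1$. We claim that

$$X^U-X\le n^{o(1)}p_U. \tag{9}$$

If $p_U\le1/2$, delete the bonds meeting $D_U$. Lemma 2 and monotonicity give $X^U-X\le2p_U$.

Otherwise $D_U\subset B(n^2/2)$, by (5). In either network, let $S$ be the set of sides of the cells meeting $D_U$. It is connected and has $n^{o(1)}$ bonds. The graph $G\setminus S$ and its points of attachment to $S$ are the same in both networks. For $A=\emptyset$ and $A=\{u,v\}$, write

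$$Z_G(A)=\sum_{W\subset G\setminus S}q(W)\,Z_S(A\triangle\partial W).$$

The last factor is nonzero exactly when the even set $A\triangle\partial W$ lies on $S$, which is the same condition in both networks. When nonzero, it lies between $\exp(-n^{o(1)})$ and $\exp(n^{o(1)})$. Thus $|X^U-X|\le n^{o(1)}$, proving (9).

By (5) and (7), the mean length of the wall is at most $n^{1+o(1)}$. Hence $\sum_Up_U^2\le\sum_Up_U\le n^{1+o(1)}$.

The Efron–Stein inequality [30] states that $\operatorname{Var}f\le\frac12\sum_U\mathbb E(f^U-f)^2$. Apply it to $f=Y^k$, where $Y=X-\mathbb EX$. By exchangeability, we may drop the factor $\frac12$ and restrict to $X^U>X$. Then (9) gives

$$\operatorname{Var}(Y^k)\le n^{1+o(1)}\,\mathbb E\big(|Y|+n^{o(1)}\big)^{2k-2}+O(1).$$

Also $\mathbb EY=0$, and $(\mathbb EY^k)^2\le(\mathbb EY^{2k-2})^{k/(k-1)}$ for $k\ge2$. Induction yields $\mathbb EY^{2k}\le n^{k+o(1)}$ for every fixed $k$.

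By isotropy, $\mathbb E\,d(u,v)=\bar d(|u-v|)$ for some function $\bar d$. It is subadditive, and

$$|\bar d(r)-\bar d(r')|\le\bar d(|r-r'|)\le C(1+|r-r'|). \tag{10}$$

Put $\alpha=\frac12+\frac\varepsilon4$. Markov's inequality, a union bound over integer points and (7) show that, with overwhelming probability,

$$|d(u,v)-\bar d(|u-v|)|\le n^\alpha\quad\text{for all }u,v\in B(n). \tag{11}$$

*The mean.* By subadditivity, $\sigma=\lim\bar d(r)/r$ exists and $\bar d(r)\ge\sigma r$.

Take $r\le r'=n/4$, a point $v$ with $|v|=r'$, and a regular network satisfying (11). The wall from $0$ to $v$ visits a site $x$ with $|x|=r+O(\ln n)$, and some such site is visited with probability at least $n^{-2}$. For this site, Lemma 1 gives

$$d(0,x)+d(x,v)\le d(0,v)+C\ln n .$$

Therefore $\bar d(r')\ge\bar d(r)+\bar d(r'')-Cn^\alpha$ for some $r''\in[r'-r,3r']$.

Dropping $\bar d(r'')$ shows that $\bar d$ is nondecreasing up to this error. Taking $r'=2r$ then gives $\bar d(2r)\ge2\bar d(r)-Cr^\alpha$, and iteration gives $\bar d(r)\le\sigma r+Cr^\alpha$. On the other hand, (5) and regularity give $\bar d(r)\ge r/(C\ln r)$ for large $r$. Hence $\sigma>0$.

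Finally, apply (11) around every integer point of $B(3l)$, at all dyadic scales between $l^{\varepsilon/2}$ and $20l$. Shorter distances are covered by (7). ∎

### Walls are straight

From now on $l$ is large and $Q$ is centred at the origin. We use the scales

$$r_0=l^{0.0105},\quad H=l^{0.011},\quad w=l^{0.09},\quad \rho=l^{0.38},\quad R=l^{0.48}.$$

**Lemma 5.** *Assume $\mathcal E$. Let $z\in B(l)$, and let $G$ contain all bonds within $l^{0.485}$ of $z$. For any $A$, the following hold with $P_{G,A}$-probability at least $1-\exp(-l^{0.02})$.*

*(a) If $w^{1/2}\le n\le R$, and sites $u,x,v\in B(z,n)$ occur in this order on a path in $W$, then $x$ is within $Cl^{\varepsilon/2}n^{3/4}$ of the segment $[u,v]$.*

*(b) If a path in $W$ starts within $3r_0$ of $z$ and contains sites $x,v$ with $w^{1/2}\le|x-z|\le|v-z|\le R$, then the angle between $x-z$ and $v-z$ is at most $l^\varepsilon|x-z|^{-1/4}$.*

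*Proof.* Suppose that $|u-x|+|x-v|-|u-v|>(10/\sigma)l^\varepsilon n^{1/2}$. By Lemma 1, (7) and (8), the three sites occur in order on a path with probability at most $\exp(-n^{1/2})\le\exp(-l^{0.0225})$. A union bound over triples and dyadic $n$ excludes all such cases. The remaining triples confine $x$ to an ellipse with foci $u,v$, which gives (a).

For (b), choose sites $x=x_0,\dots,x_k=v$ on the path whose distances from $z$ grow by factors between $2$ and $4$, except that the last factor may be smaller. Apply (a) to the starting site and to $x_j,x_{j+1}$, in the order in which they occur. Since $r_0\ll w^{3/8}$, the angle between $x_j$ and $x_{j+1}$ at $z$ is at most $Cl^{\varepsilon/2}|x_j-z|^{-1/4}$. Sum this geometric series. ∎

At distances of order $\rho$ or more, the angle in (b) is $O(l^{\varepsilon-0.095})=o(1/w)$.

### Existence of pins

Let $\theta$ be a unit vector. The two *windows* of a point $p$ are the discs of radius $30\rho/w$ about $p-\rho\theta$ and $p+\rho\theta$. We call $p$ a *pin for $\theta$ with margin $h$* if

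$$d(a,p)+d(p,b)\ge d(a,b)+h$$

for all $a$ in the first window and all $b$ in the second.

**Lemma 6.** *With probability $1-o(1)$, one of $y_0=(0,0)$ and $y_1=(0,w)$ is a pin for $\theta=(1,0)$ with margin $2H$.*

*Proof.* Let $G$ consist of the sides of the cells meeting $B(l)$. Define

$$D(a)=d(a,y_0)-d(a,y_1),\qquad a^\pm=(-\rho,\pm40\rho/w),\qquad b^\pm=(\rho,\pm40\rho/w).$$

The windows of both points lie in the discs $V_\pm=B(\pm\rho\theta,31\rho/w)$.

*Step 1: ordering.* We show that on $\mathcal E$,

$$D(a^-)-C\ln l\le D(a)\le D(a^+)+C\ln l\quad\text{for all }a\in V_-. \tag{12}$$

Let $(u,v)$ be $(a^-,a)$ or $(a,a^+)$, so that their heights satisfy $v_2-u_2\ge9\rho/w$. Sample independent walls $\gamma$ from $y_1$ to $u$ and $\gamma'$ from $y_0$ to $v$. With probability at least $1/2$, both stay within $R$ of their starting points and obey Lemma 5(b).

In that case, on the vertical line at abscissa $-w$, all points of $\gamma$ have height $w+o(w)$ and all points of $\gamma'$ have height $o(w)$. At abscissa $-\rho/2$ their heights are $u_2/2+o(\rho/w)$ and $v_2/2+o(\rho/w)$, respectively. The order is reversed across the strip, so the walls meet. Since vertices have degree three, they share a site.

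Thus $\sum_xP(x\in\gamma)P(x\in\gamma')\ge1/2$, and for some site $x$ both probabilities exceed $l^{-3}$. Lemma 1 gives

$$d(u,x)+d(x,y_1)\le d(u,y_1)+C\ln l,\qquad d(v,x)+d(x,y_0)\le d(v,y_0)+C\ln l .$$

Adding these and using the triangle inequality, we obtain $D(u)\le D(v)+C\ln l$. This proves (12).

*Step 2: the endpoints hardly matter.* We have

$$\big||a^\pm-y_0|-|a^\pm-y_1|\big|\le C(1+w^2/\rho)=O(1).$$

By (10), $D(a^+)-D(a^-)$ has mean $O(1)$. By (12), it is at least $-C\ln l$ on $\mathcal E$. Markov's inequality shows that it exceeds $H$ with probability $o(1)$. The same argument applies on the right. So, with probability $1-o(1)$,

$$|D(a)+D(b)-D(a^-)-D(b^-)|\le4H\quad\text{for all }a\in V_-,\ b\in V_+. \tag{13}$$

*Step 3: the two points differ.* We show that, with probability $1-o(1)$,

$$|D(a^-)+D(b^-)|>6H. \tag{14}$$

Put $w'=2l^\varepsilon w^{3/4}$. Let $S_0$ be the set of bonds meeting $[-w,w]\times[-w',w']$. Let $S$ consist of the sides meeting $[-2w,2w]\times[-2w',2w']$, and let $n_S$ be their number. On $\mathcal E$ we have $n_S\le l^{2\varepsilon}w^{7/4}$.

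Condition on the positions of the neurons, and on all Gaussian coordinates orthogonal to

$$\zeta=n_S^{-1/2}\sum_{ij\in S}g_{ij}.$$

Then $\zeta$ is still a standard Gaussian. Let $J$ be the set of its values for which $\mathcal E$ holds. For $k=0,1$, the functions

$$U_k(\zeta)=d_G(a^-,y_k)+d_G(y_k,b^-)$$

are continuously differentiable and nondecreasing on the whole real line.

Let $\zeta\in J$. By Lemma 5(b), each of the walls from $y_1$ to $a^-$ and to $b^-$ avoids $S$ with probability at least $1/2$. By Lemma 2, no further increase of $\zeta$ can raise $U_1$ by more than $2\ln2$. Hence $U_1$ varies by less than $2$ on $J$.

Again by Lemma 5(b), with probability at least $1/2$ the wall from $y_0$ to $a^-$ stays in $S_0$ until it reaches distance $w$. It then uses at least $w/(C\ln l)$ bonds of $S_0$.

Apply Lemma 3 with $\psi_e=2^{-k(e)/2}$, where $k(e)$ is the number of steps from $e$ to $S_0$. Outside $S$ we have $k(e)\ge w'/(C\ln l)$, so those bonds contribute at most $1$ in total. Therefore

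$$\sum_{e\in S}I_e\ge w/(C\ln l).$$

Increasing $\zeta$ lowers each $\ln q_e$, for $e\in S$, at rate $F'(g_{ij})/(T\sqrt{n_S})$. It follows that

$$U_0'(\zeta)\ge l^{-2\varepsilon}w^{1/8}\quad\text{for }\zeta\in J .$$

The nondecreasing function $U_0$ maps the set $\{\zeta\in J:|U_0-U_1|\le7H\}$ into an interval of length $15H$. This set therefore has Lebesgue measure at most

$$15Hl^{2\varepsilon}w^{-1/8}=15\,l^{2\varepsilon-0.00025}=o(1).$$

The Gaussian density is bounded, so this and (7) prove (14).

By (13) and (14), either $D(a)+D(b)\ge2H$ throughout $V_-\times V_+$, or $D(a)+D(b)\le-2H$ throughout. In the first case,

$$d(a,y_0)+d(y_0,b)\ge d(a,y_1)+d(y_1,b)+2H\ge d(a,b)+2H,$$

so $y_0$ is a pin. In the second case $y_1$ is a pin. ∎

### Rings of pins

By isotropy, Lemma 6 holds at any point $z$ and for any direction. We need a local version. Compute free energies using only the sides of cells that meet $B(z,l^{0.381})$. Call $z$ *successful* if one of its two points then has margin $3H/2$, and every disc of radius $\ln l$ centred in $B(z,2l^{0.381})$ contains a neuron.

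Success depends only on the neurons in $B(z,3l^{0.381})$ and their Gaussians. By (7) it has probability $1-o(1)$. On $\mathcal E$, a successful $z\in Q$ provides a pin with margin $H$ within distance $w$ of $z$.

Divide $Q$ into equal square *tiles* of side between $l^{0.49}$ and $2l^{0.49}$. In each tile draw the concentric circle of radius $R$, and mark $\lfloor w\rfloor$ equally spaced points on it. Within distance $l^{0.388}$ of each mark, choose at least $l^{0.006}$ points of the circle, at mutual distances greater than $6l^{0.381}$. Test them for the tangent direction at the mark.

These tests are independent. So, with overwhelming probability, $\mathcal E$ holds and every mark in every tile has a successful point. **This is the event in the theorem, and we now fix such a network.**

Choose one pin for each mark. The pins of a tile form its *ring*. If $p$ is a pin for $\theta$, its two neighbours $p_\pm$ in the ring satisfy

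$$6R/w\le|p_\pm-p|\le7R/w,\qquad \angle(p_\pm-p,\pm\theta)\le4/w. \tag{15}$$

Indeed, the marks are $(2\pi+o(1))/w$ apart in angle. The pins are displaced from them by $o(R/w)$ along the circle and by at most $w=o(R/w^2)$ across it.

Let $\pi$ be the equilibrium distribution in $Q$ with no input and with all outside neurons clamped at $-1$. The bonds between opposite states form a set $W$ of disjoint loops. No loop surrounds an outside neuron. To see this, note that cells are bounded, so each neuron has a neighbour farther along any given direction, and an outside neuron is thus joined to infinity outside $Q$. Erasing loops therefore always gives an allowed configuration.

Call a loop *large* if its diameter is at least $r_0$. Let $\phi$ be the configuration obtained by erasing all the other loops, regarded as a function on cells. Thus $\phi(z)$ is the state of the cell containing $z$, reversed once for each small loop around $z$. It depends only on the neurons within $2r_0$ of $z$.

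Say that a ring is *touched* if, for one of its pins $p$, a large loop has a site within $3r_0$ of $p$ while $\phi(p_-)=\phi(p_+)$.

Given a tile, let $B$ be the concentric disc of radius $l^{0.49}/3$, and let $G$ be the set of bonds ending at Voronoi vertices in $B$. Under $\pi$, conditionally on $W\setminus G$, the set $W\cap G$ has law $P_{G,A}$ with $A=\partial(W\setminus G)$. Two possible values of $W\cap G$ differ by loops inside $B$, so the conditioning fixes all states outside $B$.

**Lemma 7.** *For every value of $W\setminus G$, the conditional probability that the ring is touched is at most $\exp(-l^{0.0104})$.*

*Proof.* Fix a pin $p$, with direction $\theta$, and put $r=8R/w$. We exclude four events for $W\cap G$.

1. It contains a large loop. By (3), this has probability at most $l^3\exp[-r_0/(C\ln l)]$.
2. The conclusions of Lemma 5 fail for $z=p$.
3. It contains three bond-disjoint paths from $B(p,r)$ to sites at distance $100r+O(\ln l)$ from $p$. Two of their far ends are then at most $(100\sqrt3+o(1))r$ apart. Since $198-100\sqrt3-2>20$, Lemma 1 and (8) bound the probability by $\exp(-\sigma r)$.
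4. It contains bond-disjoint paths from a site $x\in B(p,3r_0)$ to sites $a,b$ in the two windows of $p$. Here
$$d(a,x)+d(x,b)-d(a,b)\ge H-2d(x,p)\ge H/2,$$
so Lemma 1 bounds the probability by $\exp(-H/3)$.

The sum of these bounds over all pins of the ring is at most $\exp(-l^{0.0104})$.

Suppose that none of the four events occurs, but that the ring is touched at $p$ by a loop through a site $x$. This loop leaves $G$, since event 1 is excluded. Follow it from $x$ in both directions until it first reaches the boundary of $B(p,100r)$. The two arms form a crosscut $\gamma_0$ of that disc. No other piece of a large loop meets the segment $[p_-,p_+]$, since it would provide the third path of event 3.

Choose sites $a,b$, one on each arm, at distance $\rho+O(\ln l)$ from $p$. By Lemma 5(a), their directions from $p$ are opposite up to $o(1/w)$. By Lemma 5(b), each arm keeps its direction, up to $o(1/w)$, at all distances beyond $\rho/2$.

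If one of these directions were within $20/w$ of $\theta$ or $-\theta$, event 4 would occur. So both are farther away. By (15), the radial segments from $p_-$ and $p_+$ to the boundary of the disc then miss $\gamma_0$, and their ends alternate with those of $\gamma_0$ around the boundary.

Hence $\gamma_0$ separates $p_-$ from $p_+$ in the disc. The segment $[p_-,p_+]$ crosses large loops an odd number of times, so $\phi(p_-)\ne\phi(p_+)$. This is a contradiction. ∎

### Proof of the theorem

By symmetry we may take $\xi=+1$. Let $N\le l^{2+o(1)}$ be the number of neurons in $Q$.

Define the *lower process* by clamping all outside neurons at $-1$ and giving each neuron in $Q$ the input $-\omega/l$. Run it with the same clocks and uniform random variables as the actual process. Since the weights are positive, it stays below the actual process, whatever its own initial state.

Call a ring *held* if $\phi=+1$ at all its pins, and let $\Psi(s)$ be the number of rings not held. We start the lower process from

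$$\nu(s)\ \propto\ \pi(s)\exp\Big[-\Psi(s)-\frac{\omega}{lT}\sum_{i\in Q}s_i\Big]. \tag{16}$$

*Step 1: $\nu$ is nearly stationary.* Condition on $W\setminus G$ for one tile. The status of every other ring is then fixed, and the last term in (16) varies by at most $l^{-0.02+o(1)}$. The conditional density of $\nu$ with respect to $\pi$ is thus at most $3$. By Lemma 7, the set $\mathcal T$ of configurations with a touched ring satisfies

$$\nu(\mathcal T)\le l^2\exp(-l^{0.0104}).$$

Suppose that a flip $s\to s'$ of neuron $i$ changes the status of a ring. Then $\phi$ changes at a pin $p$ within $2r_0$ of $i$, and at no other pin. The ring is held in one of the two configurations, so $\phi(p_\pm)=+1$ in both. Their large loops differ, so one of them has a large loop meeting the boundary of cell $i$. Therefore $s\in\mathcal T$ or $s'\in\mathcal T$.

Let the *restricted process* be the lower process with all such flips suppressed. It preserves $\Psi$, so it is reversible for $\nu$. If $c(s,s')\le1$ denotes the unrestricted flip rate, detailed balance gives $\nu(s)c(s,s')\le3\nu(s')$.

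In the stationary restricted process, suppressed flips are therefore attempted at mean rate at most $4N\nu(\mathcal T)$. Hence the lower and restricted processes agree up to time $\tau$, except with probability

$$4N\tau\,\nu(\mathcal T)\le\tau^{-2}. \tag{17}$$

*Step 2: $\nu$ keeps almost all of $Q$ active.* Let $\Lambda$ be the number of bonds in large loops. Each large loop has at least $r_0/(C\ln l)$ bonds. Erasing loops and using (3), we get $\pi(\Lambda=0)\ge1/2$ and

$$\sum_s\pi(s)e^{\Lambda(s)/4}\le\prod_{L\text{ large}}\big(1+q(L)e^{|L|/4}\big)\le2,$$

where the product is over the loops that can occur under $\pi$.

If $\Lambda=0$, then $\phi=-1$ at every pin. Reversing all states in $Q$ makes every ring held, because $\phi$ is local and the pins are far from the boundary. The reversal affects only the energy of synapses crossing that boundary. Hence $\pi(\Psi=0)\ge\exp(-l^{1+o(1)})$.

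The input term in (16) is also at most $l^{1+o(1)}$ in size. So $\nu\le\exp(l^{1+o(1)}-\Psi)\,\pi$, and

$$\nu\big(\Psi+\Lambda/4>l^{1.001}\big)\le e^{-l}.$$

If a tile has a held ring and meets no large loop, then $\phi=+1$ throughout it. Each bond meets at most four tiles, and each tile contains at most $l^{0.98+o(1)}$ neurons. Consequently

$$\nu\big(\#\{i\in Q:\phi(i)=-1\}>l^{1.985}\big)\le e^{-l}. \tag{18}$$

*Step 3: part (a).* The stationary restricted process has total jump rate at most $N$. It visits the event in (18) before time $\tau$ with probability at most $(1+N\tau)e^{-l}$.

If $s_i=-1$ and $\phi(i)=+1$, then a small loop surrounds $i$. The connected group of silent neurons containing $i$ then has diameter less than $r_0$. In the actual process these groups are subsets of those in the lower process. Together with (17), this proves (a).

*Step 4: part (b).* All but $l^{1.2}$ neurons of $Q$ are farther than $5r_0$ from every pin. Let $i$ be such a neuron, and let $V$ be the set of neurons of $Q$ within $2r_0$ of it. Condition on all states outside $V$. This fixes $\Psi$, so the conditional law under $\nu$ is within $O(l^{-0.9})$, in total variation, of the Ising law without input.

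Under the latter law, reveal the set $V'$ of neurons in $V$ that are joined to the outside of $V$ by a path in state $-1$. Given $V'$, the other neurons of $V$ are either forced to be $+1$ or follow an Ising law with plus boundary condition. That law dominates the infinite plus state. Hence

$$P(s_i=+1)\ge P(i\notin V')\,\frac{1+m_i}2 .$$

By the observation in Step 3, $i\in V'$ implies $\phi(i)=-1$. Therefore

$$\sum_s\nu(s)s_i\ge m_i-2\nu(\phi(i)=-1)-O(l^{-0.9}).$$

Summing over $i$ and using (18), the mean total activity under $\nu$ is at least $\sum_{i\in Q}m_i-3l^{1.985}$. Stationarity of the restricted process, (17) and domination now give (b). ∎

### Proof of the corollaries

We first check the claims about $m_*$. Almost surely the network is $n$-regular for all large integers $n$. By (3), the sum of $q(L)$ over loops surrounding a given neuron $i$ is then finite. The Peierls bound $m_i\ge1-2\sum_Lq(L)$ and dominated convergence give $m_*\to1$ as $T\to0$.

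For any $T\le\omega$, choose a diameter above which these loops have total fugacity less than $1/4$, and define $\phi(i)$ with that threshold. It is a local function, odd under reversal of all states, with positive mean in the plus state. So the plus and minus states differ. They are stochastically ordered, so some $m_j$ is positive. As all $m_j\ge0$, stationarity gives $m_*>0$.

For Corollary 1, apply part (b) to each box. Its bound holds for all patterns at once. When the event of the theorem fails for a box, the loss is at most twice the number of neurons in it, and this contributes $o(1)$ in expectation. Since $\mathbb E\sum_{i\in Q}m_i=m_*l^2$, the result follows.

For Corollary 2, the ergodic theorem gives $N/l^2\to1$ and $l^{-2}\sum_{i\in Q}m_i\to m_*$ in probability. Starting from all $+1$, the mean activity per neuron at time $\tau$ is at least $m_*-o(1)$. Under $\pi$ it is at most $-m_*+o(1)$. The total variation distance from equilibrium is thus at least $m_*/2$. After $k$ mixing times this distance is at most $2^{-k}$, so the mixing time is at least $c\tau$. ∎
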